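# A short proof of posterior consistency for semi-parametric linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Amewou-Atisso, Ghosal, Ghosh and Ramamoorthi on posterior consistency in linear regression with an unknown symmetric error density. One confidence set, defined through the empirical distribution of the residuals, replaces all the tests in the original argument. The marginal likelihood is bounded below by the strong law for identically distributed variables, with no variance calculation. Three hypotheses of the original theorem turn out to be unnecessary: continuity of the true density, its positivity at zero, and the second-moment condition on log-likelihood ratios. The applications to Polya trees and normal mixtures become shorter as well.

*Keywords:* confidence set; consistency; empirical distribution; Kullback–Leibler number; linear regression; posterior distribution

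## 1. Introduction

This note concerns the posterior distribution in the regression model

$$Y_i=\alpha+\beta x_i+\epsilon_i,\qquad i=1,2,\ldots, \tag{1.1}$$

where the $x_i$ are known constants. The errors are independent and identically distributed (i.i.d.) with a density $f$ from the class $\mathcal F$ of densities symmetric about zero. The parameter $\theta=(f,\alpha,\beta)$ ranges over $\Theta=\mathcal F\times\mathbb R^2$ and has a product prior $\Pi=\tilde\Pi\times\mu$. The posterior is *weakly consistent* at $\theta_0=(f_0,\alpha_0,\beta_0)$ if, under $\theta_0$, the posterior probability of each neighbourhood of $\theta_0$ tends to one almost surely (a.s.). Here $\mathcal F$ carries the weak topology.

Consistency can fail even in the location model (Diaconis and Freedman 1986). Sufficient conditions were given for that model by Ghosal *et al.* (1999), and for (1.1) in Theorem 4.1 of Amewou-Atisso *et al.* (2003), a paper we refer to as AGGR. Their proof extends the theorem of Schwartz (1965) to non-identically distributed observations. It divides the complement of a neighbourhood into nine sets and finds exponentially consistent tests against each. It also bounds the means and second moments of the log-likelihood ratios uniformly over shifts, so that Kolmogorov's variance criterion applies.

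Tests and second moments are also the basis of the treatments in Ghosh and Ramamoorthi (2003, Chapter 7), Wu and Ghosal (2008) and Ghosal and van der Vaart (2017, Chapter 7). The method of Walker (2004), adapted to independent observations by Choi and Ramamoorthi (2008, Section 7.1), uses affinities in place of tests. It still requires a cover of the alternative by separated sets, and it does not simplify the lower bound on the marginal likelihood.

Our proof starts from the fact that the residuals computed at $\theta$ are i.i.d. under $\theta$. We keep those $\theta$ whose residuals fit their own error distribution, both where $x_i$ is large and where it is small. This is a confidence set, and the posterior concentrates on it. One deterministic inequality, (3.3) below, shows that the set is small in all three coordinates. No probability has to be estimated under a shifted alternative. For the marginal likelihood, we bound the log-likelihood ratios by one fixed function of the residuals and compare with an i.i.d. sequence.

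The ingredients have a history. Theorem 2.1 is Schwartz's argument, read through the usual duality between tests and confidence sets; Kleijn (2021) studies the reverse passage, from credible sets to confidence sets. Splitting the design into two groups goes back to Wald (1940), and choosing a group by the signs of $\alpha-\alpha_0$ and $\beta-\beta_0$ is taken from AGGR. The closest antecedent of Section 3 is the Doob-type theorem of Choi and Ramamoorthi (2008, Section 7.2) for this model. They separate parameter values by disjoint events of probability one and obtain consistency outside a prior null set. Our sets are a finite-sample counterpart of such events, and we claim no novelty for identifying $\theta$ from residual frequencies. The quantile coupling in Lemma 4.1 is standard.

Section 2 shows that the posterior concentrates on confidence sets, and Section 3 constructs the set we need. Section 4 treats the prior and completes the proof. Sections 5 and 6 are applications. Beyond basic measure theory and the i.i.d. strong law, the proof uses only the inequalities of Hoeffding and Pinsker, which are stated where they are needed.

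## 2. Concentration of posterior

As usual, $(f,y)\mapsto f(y)$ is taken to be jointly measurable. Let $P_\theta$ be the law of $(Y_1,Y_2,\ldots)$ under $\theta$, and write $P_0$ and $\mathrm E_0$ for probability and expectation under $\theta_0$. Put

$$r_i=r_i(\theta)=Y_i-\alpha-\beta x_i,\qquad t_i=t_i(\theta)=(\alpha-\alpha_0)+(\beta-\beta_0)x_i .$$

From now on $\epsilon_i$ means $r_i(\theta_0)$, so that

$$r_i=\epsilon_i-t_i. \tag{2.1}$$

With

$$R_n(\theta)=\prod_{i=1}^n\frac{f(r_i)}{f_0(\epsilon_i)},\qquad D_n=\int_\Theta R_n\,\mathrm d\Pi,$$

the posterior is $\Pi(B\mid Y_1,\ldots,Y_n)=D_n^{-1}\int_BR_n\,\mathrm d\Pi$.

**Definition 2.1.** *Let $S_n\subset\Theta$ depend on $Y_1,\ldots,Y_n$, with $I\{\theta\in S_n\}$ jointly measurable in $\theta$ and the data. We call the $S_n$* exponential confidence sets *if, for some $c>0$ and all large $n$,*

$$\sup_{\theta\in\Theta}P_\theta(\theta\notin S_n)\le \mathrm e^{-3cn}. \tag{2.2}$$

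**Theorem 2.1.** *Let $S_n$ and $c$ be as in Definition 2.1, and suppose that*

$$\mathrm e^{cn}D_n\to\infty\quad\text{a.s. }P_0. \tag{2.3}$$

*Then, a.s. $P_0$, for all large $n$,*

$$\theta_0\in S_n\qquad\text{and}\qquad\Pi(\Theta\setminus S_n\mid Y_1,\ldots,Y_n)\le \mathrm e^{-cn}.$$

**Proof.** The first assertion follows from (2.2) at $\theta_0$ and the Borel–Cantelli lemma. For the second, let $N_n=\int_{\Theta\setminus S_n}R_n\,\mathrm d\Pi$. By Fubini's theorem, for large $n$,

$$\mathrm E_0N_n\le\int P_\theta(\theta\notin S_n)\,\mathrm d\Pi(\theta)\le \mathrm e^{-3cn}.$$

By Markov's inequality and the Borel–Cantelli lemma, a.s. $N_n\le \mathrm e^{-2cn}$ eventually. By (2.3), a.s. $D_n\ge \mathrm e^{-cn}$ eventually. □

## 3. Exponential confidence sets

Let $F$ and $F_0$ be the distribution functions of $f$ and $f_0$, and let $\|\cdot\|$ be the supremum norm. The assumptions below are those of AGGR and keep their letters.

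**Assumption A.** *For some $\ell>0$, the two groups*

$$J_n^+=\{i\le n:x_i>\ell\},\qquad J_n^-=\{i\le n:x_i<-\ell\}$$

*satisfy $\liminf_n\#J_n^{\pm}/n>0$.*

We consider only $n$ so large that both groups have at least $pn$ elements, for a fixed $p>0$. For a group $J$, let

$$H_{J,\theta}(y)=\frac1{\#J}\sum_{i\in J}I\{r_i(\theta)\le y\}$$

be the empirical distribution function of its residuals. For $\rho>0$, define

$$S_n(\rho)=\bigl\{\theta:\ \|H_{J,\theta}-F\|\le\rho\ \text{ for }J=J_n^+\text{ and }J=J_n^-\bigr\}. \tag{3.1}$$

The norm may be computed over rational $y$, which gives joint measurability.

**Lemma 3.1.** *Under Assumption A, the $S_n(\rho)$ are exponential confidence sets for every $\rho>0$.*

**Proof.** Fix an integer $k\ge2/\rho$. Given $\theta$, choose $y_j$ with $F(y_j)=j/k$ for $0<j<k$. By monotonicity, $\|H_{J,\theta}-F\|>\rho$ forces $|H_{J,\theta}(y_j)-j/k|>\rho/2$ for some $j$. Under $P_\theta$ the $r_i(\theta)$ are i.i.d. $F$, so $H_{J,\theta}(y_j)$ is a binomial proportion with mean $j/k$. By Hoeffding's (1963) inequality, a proportion in $m$ trials differs from its mean by more than $s$ with probability at most $2\mathrm e^{-2ms^2}$. Hence $P_\theta(\theta\notin S_n(\rho))\le4k\,\mathrm e^{-pn\rho^2/2}$ for every $\theta$. □

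We next show that $S_n(\rho)$ is small whenever it contains $\theta_0$. This step involves no probability. Let

$$U_\delta=\{\theta:\ \|F-F_0\|<\delta,\ |\alpha-\alpha_0|<\delta,\ |\beta-\beta_0|<\delta\}.$$

**Assumption B.** *The covariates are bounded in absolute value by a constant $L$.*

**Proposition 3.1.** *Let Assumptions A and B hold. For each $\delta>0$ there is a $\rho>0$, depending on neither $n$ nor the data, such that $\theta_0\in S_n(\rho)$ implies $S_n(\rho)\subset U_\delta$.*

**Proof.** For $s\ge0$ let $Q(s)=\sup_y\{F_0(y+s)-F_0(y)\}$. This function is non-decreasing. It is positive for $s>0$ because $F_0$ is not constant, and it tends to zero with $s$ because $F_0$ is uniformly continuous. Put $\kappa=L/\ell>1$. Choose $\Delta>0$, and then $\rho>0$, so that

$$\Delta\le\delta\min(1,\ell),\qquad Q(\kappa\Delta)\le\delta/2,\qquad4\rho<\min\{\delta,Q(2\Delta)\}. \tag{3.2}$$

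Suppose that $\theta_0$ and $\theta$ both lie in $S_n(\rho)$. Write $a=\alpha-\alpha_0$, $b=\beta-\beta_0$ and $d=|a|+\ell|b|$. Take $J=J_n^+$ if $ab\ge0$, and $J=J_n^-$ otherwise. On this group there is no cancellation in $t_i=a+bx_i$. The $t_i$, $i\in J$, therefore all lie in one interval $[u,v]$, which is either $[d,\kappa d]$ or $[-\kappa d,-d]$. By (2.1),

$$H_{J,\theta_0}(y+u)\le H_{J,\theta}(y)\le H_{J,\theta_0}(y+v),$$

and so, by (3.1),

$$F_0(y+u)-2\rho\ \le\ F(y)\ \le\ F_0(y+v)+2\rho\qquad\text{for all }y. \tag{3.3}$$

If $u=d$, add the left inequalities at $y$ and $-y$. If $v=-d$, add the right ones. Since $F(y)+F(-y)=1$, and likewise for $F_0$, either case gives

$$F_0(y+d)-F_0(y-d)\le4\rho\qquad\text{for all }y.$$

Thus $Q(2d)\le4\rho<Q(2\Delta)$, so $d<\Delta$. By (3.2), $|a|<\delta$ and $|b|<\delta$. Finally $|u|,|v|\le\kappa\Delta$, so (3.3) gives $\|F-F_0\|\le Q(\kappa\Delta)+2\rho<\delta$. □

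## 4. Prior positivity and consistency

It remains to verify (2.3). Write $K(g,f)=\int g\log(g/f)$.

**Lemma 4.1.** *Let $Z_1,Z_2,\ldots$ be independent, with densities all bounded by $Cg$, where $g$ is a density and $C$ a constant. If $w\ge0$ and $\int wg<\infty$, then*

$$\limsup_{n\to\infty}\frac1n\sum_{i=1}^nw(Z_i)\le C\int wg\quad\text{a.s.}$$

**Proof.** Let $q_i(s)=P(w(Z_i)>s)$ and $q(s)=C\int_{\{w>s\}}g$, so that $q_i\le q$. With $\xi_1,\xi_2,\ldots$ i.i.d. uniform on $(0,1)$, put

$$W_i=\int_0^\infty I\{\xi_i<q_i(s)\}\,\mathrm ds,\qquad W_i^*=\int_0^\infty I\{\xi_i<q(s)\}\,\mathrm ds.$$

As $q_i$ is non-increasing and right-continuous, $W_i>s$ if and only if $\xi_i<q_i(s)$. Hence the sequences $(W_i)$ and $(w(Z_i))$ have the same law. Moreover $W_i\le W_i^*$, and the $W_i^*$ are i.i.d. with mean at most $\int_0^\infty q=C\int wg$. Apply the strong law to the $W_i^*$. □

**Assumption C.** *To every small $\eta>0$ correspond $g_\eta\in\mathcal F$ and a constant $C_\eta$, with $\lim_{\eta\to0}C_\eta=1$, such that*

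$$f_0(y+t)\le C_\eta\,g_\eta(y)\qquad\text{whenever }y\in\mathbb R,\ |t|<\eta.$$

**Proposition 4.1.** *Let Assumptions B and C hold, and let $(\alpha_0,\beta_0)$ belong to the support of $\mu$. Suppose that*

$$\tilde\Pi\{f:K(g_\eta,f)<\gamma\}>0\qquad\text{for all small }\eta\text{ and all }\gamma>0. \tag{4.1}$$

*Then (2.3) holds for every $c>0$.*

**Proof.** Fix $\eta$ and $\gamma$ so small that, with $C=C_\eta$ and $g=g_\eta$, we have $\log C+C(\gamma+\sqrt\gamma)<c$ and the set

$$B=\{\theta:\ K(g,f)<\gamma,\ |\alpha-\alpha_0|+L|\beta-\beta_0|<\eta\}$$

has positive prior probability.

Fix $\theta\in B$. Let $w=\max\{\log(g/f),0\}$, with $w=0$ where $g=0$. Pinsker's inequality states that $\int_{\{f>g\}}(f-g)\le\sqrt{K(g,f)/2}$ (Kemperman 1969). Together with $\log x\le x-1$, it gives the familiar bound

$$\int wg=K(g,f)+\int_{\{f>g>0\}}g\log\frac fg\le K(g,f)+\int_{\{f>g\}}(f-g)<\gamma+\sqrt\gamma .$$

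Under $P_0$ the $r_i$ are independent with densities $f_0(\cdot+t_i)$. These are bounded by $Cg$, since $|t_i|<\eta$. The same bound gives $f_0(\epsilon_i)=f_0(r_i+t_i)\le Cg(r_i)$. Therefore, a.s. $P_0$,

$$-\frac1n\log R_n(\theta)\le\log C+\frac1n\sum_{i=1}^nw(r_i).$$

By Lemma 4.1, the upper limit of the right-hand side is a.s. less than $c$. Thus $\mathrm e^{cn}R_n(\theta)\to\infty$ a.s. $P_0$, for each $\theta\in B$.

By Fubini's theorem, a.s. $P_0$ this divergence holds for $\Pi$-almost every $\theta\in B$. Since $\Pi(B)>0$, Fatou's lemma gives (2.3). □

**Theorem 4.1.** *Suppose that:*

(i) *Assumptions A and B hold for the design;*

(ii) *Assumption C holds for $f_0$;*

(iii) *$\tilde\Pi$ satisfies (4.1), and $(\alpha_0,\beta_0)$ belongs to the support of $\mu$.*

*Then for every weak neighbourhood $\mathcal U$ of $f_0$ and every $\delta>0$ there is a $c>0$ such that, a.s. $P_0$, for all large $n$,*

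$$\Pi\{f\in\mathcal U,\ |\alpha-\alpha_0|<\delta,\ |\beta-\beta_0|<\delta\mid Y_1,\ldots,Y_n\}\ge1-\mathrm e^{-cn}.$$

*In particular, weak consistency holds at $\theta_0$.*

**Proof.** Uniform convergence of distribution functions implies weak convergence. So, decreasing $\delta$ if necessary, we may assume that $\|F-F_0\|<\delta$ implies $f\in\mathcal U$. Take $\rho$ from Proposition 3.1. By Lemma 3.1 and Proposition 4.1, Theorem 2.1 applies to $S_n(\rho)$. Hence, a.s. for all large $n$, this set has posterior probability at least $1-\mathrm e^{-cn}$ and contains $\theta_0$. By Proposition 3.1 it is then contained in $U_\delta$. □

**Remark 4.1.** This contains Theorem 4.1 of AGGR. That theorem also assumes that $f_0$ is continuous and $f_0(0)>0$, and it requires (4.1) for the smaller set on which, in addition, $\int g_\eta\{\log_+(g_\eta/f)\}^2<\infty$. The support condition on $\mu$, which is clearly necessary, is stated in their Proposition 4.1 and is tacit in their theorem. The exponential rate can also be read from their proof.

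**Remark 4.2.** Assumption C holds whenever $f_0$ is continuous almost everywhere and $\sup_{|t|<1}f_0(\cdot+t)$ is integrable. Take $C_\eta g_\eta=\sup_{|t|<\eta}f_0(\cdot+t)$; then $C_\eta\to1$ by dominated convergence. The theorem therefore admits the uniform density on $[-1,1]$ and the bimodal density $y^2\mathrm e^{-y^2/2}/\sqrt{2\pi}$. Both are excluded by the original hypotheses.

## 5. Polya tree priors

Let $\lambda$ be a positive continuous density on $\mathbb R^+$. Consider the Polya tree whose $m$th partition is formed by the quantiles of $\lambda$ of orders $j2^{-m}$, and whose beta parameters at level $m$ all equal $a_m$. Assume that $\sum_ma_m^{-1/2}<\infty$. Theorem 3.1 of Ghosal *et al.* (1999) states that this prior gives positive mass to $\{f:K(g,f)<\gamma\}$ for every $\gamma>0$ and every density $g$ on $\mathbb R^+$ with $K(g,\lambda)<\infty$. Let $\tilde\Pi$ be its image under $f\mapsto f^s$, where $f^s(y)=f(|y|)/2$.

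**Theorem 5.1.** *Let Assumptions A, B and C hold, with $K(g_\eta,\lambda^s)<\infty$ for all small $\eta$, and let $(\alpha_0,\beta_0)$ belong to the support of $\mu$. Then the conclusion of Theorem 4.1 holds for this prior.*

**Proof.** Symmetrization preserves $K$, so the quoted result gives (4.1). □

The second-moment calculation in Theorem 5.1 and Lemma A.3 of AGGR is thus not needed for consistency. Neither is their hypothesis $\int g_\eta(\log g_\eta)^2<\infty$.

## 6. Mixtures of normals

Assumption C and (4.1) were used only to obtain (2.3). For normal mixtures, including Dirichlet mixtures, (2.3) can be checked directly. Let $\phi_h$ be the $N(0,h^2)$ density.

**Theorem 6.1.** *Let $\tilde\Pi$ be concentrated on symmetric densities of the form $f(y)=\int\phi_h(y-z)\,\mathrm dG(z)$, where $h>0$ and $G$ is a probability measure. Let Assumptions A and B hold, and let $(\alpha_0,\beta_0)$ belong to the support of $\mu$. If $\int y^2f_0(y)\,\mathrm dy<\infty$ and $\tilde\Pi\{K(f_0,f)<\gamma\}>0$ for all $\gamma>0$, then the conclusion of Theorem 4.1 holds.*

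**Proof.** Each such $f$ is continuous and bounded, and $f(y)\ge\phi_h(|y|+M)/2$ once $G[-M,M]\ge1/2$. Hence

$$m_{f,\eta}(y)=\sup_{|t|\le\eta}|\log f(y)-\log f(y-t)|$$

decreases to zero with $\eta$. For $\eta\le1$ it is at most $1+y^2$ times a constant depending on $f$. Fix $c>0$. By dominated convergence, the sets

$$\mathcal B_\eta=\Bigl\{f:K(f_0,f)+\int m_{f,\eta}\,f_0<c\Bigr\}$$

increase to $\{f:K(f_0,f)<c\}$ as $\eta\downarrow0$. So $\tilde\Pi(\mathcal B_\eta)>0$ for some $\eta$. If $f\in\mathcal B_\eta$ and $|\alpha-\alpha_0|+L|\beta-\beta_0|<\eta$, then

$$-\log R_n(\theta)\le\sum_{i=1}^n\Bigl\{\log\frac{f_0(\epsilon_i)}{f(\epsilon_i)}+m_{f,\eta}(\epsilon_i)\Bigr\}.$$

The summands are i.i.d. under $P_0$ with mean less than $c$, so $\mathrm e^{cn}R_n(\theta)\to\infty$ a.s. Fubini's theorem and Fatou's lemma give (2.3) as before, and the proof of Theorem 4.1 applies. □
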